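\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\dx}{d_{\mathsf{X}}}
\newcommand{\du}{d_{\mathsf{U}}}
\newcommand{\dth}{d_{\theta}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\kfin}{k_{\mathsf{fin}}}
\newcommand{\twu}{\tau_{\mathsf{warm}}}
\newcommand{\Cwu}{C_{\mathsf{warm}}}
\newcommand{\Cb}{C_{\mathsf{bias}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
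\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Regret Bounds for Adaptive\\ Linear Quadratic Control with a Misspecified Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller that is given a low-dimensional basis for its dynamics can adapt quickly, at the price of a bias when the basis is inaccurate. Lee, Rantzer and Matni quantified this tradeoff for certainty equivalent linear quadratic control. For a basis error $\delta$, they bounded the expected regret by a multiple of $\sqrt{T}\log T+\sqrt{\delta}\,T$ in general, and of $\log^2T+\delta^2T$ when feedback alone excites the unknown parameters. We derive both bounds from one short argument, for the same algorithm and noise class and with the same dimension dependence of the $\sqrt T$ term. The main step tests the least squares normal equations against a single point of a fine net. This replaces the covariance concentration, the self-normalized bound and the bias--variance analysis of the original proof by two scalar Chernoff bounds and the Cauchy--Schwarz inequality. The Riccati perturbation bound, which the original proof imports, is proved here in half a page. Three hypotheses in the printed statements need repair, and we show by example that the bounds are false without each repair.
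\end{abstract}

\section{Introduction}

Pre-training on related tasks can leave an adaptive controller with only a few parameters to learn. The pre-trained model is never exact, so a guarantee for such a controller must account for the modeling error along with the statistical error. \citet{lrm} gave such guarantees for the adaptive linear quadratic regulator (LQR), in which a learner controls the unknown system
\begin{equation}\label{eq:dyn}
x_{t+1}=A^\star x_t+B^\star u_t+w_t,\qquad x_1=0,
\end{equation}
with $x_t\in\R^{\dx}$ and $u_t\in\R^{\du}$. Their learner fits $[A^\star\ B^\star]$ within a given subspace that need not contain it.

Most of the work in their proof goes into the resulting misspecified least squares problem. The estimate is compared with a projection of the true dynamics that is weighted by the population covariance of the data. One must then bound the bias of that projection, and show that the empirical covariance of a dependent trajectory concentrates. This paper shows that the population covariance never has to appear, and that the control part of the argument can be shortened as well.

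\subsection{Related Work}

\paragraph{Nonasymptotic Adaptive LQR}
Finite-time regret analysis for this problem goes back to \citet{as}. Certainty equivalence attains regret of order $\sqrt T$ \citep{mania,sf}, and polylogarithmic regret when enough of the system is known \citep{cassel,jp22}. The abort rule used below, and the split into success and failure events, come from \citet{cassel}. The only proof we know of the bounds studied here is the original one. Multi-task extensions build on its estimation bound \citep{multi} or use the same regret decomposition \citep{fallah}. \citet{liu} and \citet{vignola} obtain polylogarithmic regret under weaker identifiability conditions, for other algorithms and correctly specified models. Our regret accounting uses the classical completion of squares and a Lyapunov function common to all gains near the optimum. Both devices also appear in \citet{sf} and \citet{liu}.

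\paragraph{Least Squares from One Trajectory}
\citet{lrm} combine a self-normalized martingale bound with two-sided covariance concentration, which they obtain from the Hanson--Wright inequality and block Toeplitz estimates in the manner of \citet{jp20}. We use only a lower tail bound in a fixed direction. That lower tails need only moment or small-ball conditions is an idea of, among others, \citet{oliveira} and \citet{mixing}. The one-step decomposition of the regressor that we use appears in \citet{jp22}.

\paragraph{Riccati Perturbation}
Perturbation bounds for the Riccati equation are given by \citet{kpc}, \citet{mania} and \citet{newton}. \citet{lrm} cite the dimension-free bound of \citet{sf}, proved by the self-bounding ODE method. We instead subtract the two Riccati equations, as in the classical proof that the stabilizing solution is unique \citep{lr}, and choose a norm in which the resulting equation is a contraction.

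\subsection{Contributions}

We prove both regret bounds of \citet{lrm} as cases of one proposition. The simplifications are the following.
\begin{itemize}[noitemsep,leftmargin=*]
\item The estimation error is read directly from the normal equations. Misspecification costs one application of the Cauchy--Schwarz inequality.
\item One Lyapunov inequality bounds both the state and the data matrix. No dwell time argument is needed when the gain changes.
\item The regret is bounded pathwise on the success event, and by one moment estimate off it.
\item The Riccati perturbation bound is proved directly.
\end{itemize}
No lemma of \citet{lrm} is used. The outside inputs are basic LQR theory, the size of a net of the sphere, and the textbook bound on the norm of a matrix with independent columns. The repairs to the printed hypotheses are stated in Section~\ref{s:bounds} and justified in Section~\ref{s:examples}.

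\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ and $\ip{\cdot}{\cdot}$ for the Frobenius norm and inner product, and $\norm{x}_V^2=x^\top Vx$. For a random vector, $\norm{x}_{L^q}=(\E\norm{x}^q)^{1/q}$. The symbol $\lesssim$ hides a universal constant. We set $d=\dx+\du$ and
\[
\Theta^\star=\bmat{A^\star&B^\star},\qquad z_t=\bmat{x_t\\u_t},\qquad G_K=\bmat{I\\K},\qquad A_K=\Theta^\star G_K .
\]

\section{Problem Formulation}

\subsection{System model}

The entries of $w_1,w_2,\dots$ are independent and identically distributed, with mean zero and variance one. They are $\sigma^2$-sub-Gaussian for some $\sigma\ge1$, meaning that $\E e^{hw_{t,i}}\le e^{h^2\sigma^2/2}$ for all $h\in\R$.

The dynamics satisfy $\operatorname{vec}\Theta^\star=\Phi^\star\theta^\star$, where $\Phi^\star$ has $\dth$ orthonormal columns. The learner knows a matrix $\hat\Phi$ of the same size, also with orthonormal columns. Its model class and the level of misspecification are
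\[
\calV=\{U\in\R^{\dx\times d}:\operatorname{vec}U\in\operatorname{range}\hat\Phi\},\qquad \delta=\norm{(I-\Phi^\star\Phi^{\star\top})\hat\Phi}\in[0,1].
\]
Since $\delta^2=1-\sigma_{\min}(\hat\Phi^\top\Phi^\star)^2$, the two bases may be exchanged in the definition of $\delta$. The orthogonal projection $\bar\Theta$ of $\Theta^\star$ onto $\calV$ therefore satisfies
\begin{equation}\label{eq:resid}
\norm{\Theta^\star-\bar\Theta}_F\le\delta\norm{\theta^\star}.
\end{equation}

\subsection{Learning objective}

The stage cost is $\norm{z_t}_S^2$, where $S=\operatorname{diag}(Q,I)$ and $Q\succeq I$. A stabilizing gain $K$ has the cost matrix $P_K$ that solves $P_K=G_K^\top SG_K+A_K^\top P_KA_K$. We recall the basic facts of LQR theory \citep{lr}. If $\Theta^\star$ is stabilizable, there is an optimal gain $K^\star=K_\infty(\Theta^\star)$, and $P^\star=P_{K^\star}$ satisfies $I\preceq P^\star\preceq P_K$ for every stabilizing $K$. The Riccati equation and the formula for $K^\star$ are the two block rows of
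\begin{equation}\label{eq:dare}
MG_{K^\star}=\bmat{P^\star\\0},\qquad\text{where } M=S+\Theta^{\star\top}P^\star\Theta^\star .
\end{equation}
Let $H=I+B^{\star\top}P^\star B^\star$ be the lower right block of $M$. Write $z=(x,u)$ as $G_{K^\star}x+(0,u-K^\star x)$. Expanding $z^\top Mz$ with \eqref{eq:dare} gives
\begin{equation}\label{eq:bellman}
\norm{z}_S^2+\norm{\Theta^\star z}_{P^\star}^2=\norm{x}_{P^\star}^2+\norm{u-K^\star x}_H^2 .
\end{equation}
The optimal average cost is $\tr P^\star$, and the regret is
\[
\mathbf R_T=\sum_{t=1}^T\norm{z_t}_S^2-T\tr P^\star .
\]
Put $p_\star=\norm{P^\star}$. The following lemma, proved in Appendix~\ref{a:ric}, converts model error into gain error.

\begin{lemma}\label{lem:ric}
If $\norm{\hat\Theta-\Theta^\star}_F\le1/(5p_\star)$, then $\hat\Theta$ is stabilizable and
\[
\norm{H^{1/2}(K_\infty(\hat\Theta)-K^\star)}_F\le14\,p_\star^2\,\norm{\hat\Theta-\Theta^\star}_F .
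\]
\end{lemma}

\subsection{Algorithm description}

We analyze Algorithm~1 of \citet{lrm}. Its inputs are a stabilizing gain $K_0$, positive integers $\tau_1$ and $\kfin$, exploration levels $\sigma_k\ge0$, and thresholds $x_b$ and $K_b$. Set $\tau_0=0$, $\tau_k=2^{k-1}\tau_1$, $T=\tau_{\kfin}$, $\bar x=x_b\sqrt{\log T}$ and $\hat K_1=K_0$. Epoch $k=1,\dots,\kfin$ consists of the times $\tau_{k-1}<t\le\tau_k$ and runs as follows.
\begin{enumerate}[leftmargin=*]
\item At each time $t$, if $\norm{x_t}\ge\bar x$ or $\norm{\hat K_k}\ge K_b$, \emph{abort} and use $u=K_0x$ from then on. Otherwise apply $u_t=\hat K_kx_t+\sigma_kg_t$, with independent $g_t\sim\mathcal N(0,I)$.
\item At the end of the epoch, let $\hat\Theta_k$ minimize $\sum_{\tau_{k-1}<t\le\tau_k}\norm{x_{t+1}-\Theta z_t}^2$ over $\Theta\in\calV$, and set $\hat K_{k+1}=K_\infty(\hat\Theta_k)$.
\end{enumerate}
Ties are broken by minimum norm. If $\hat\Theta_k$ is not stabilizable, the next gain is undefined, and we count this as an abort.

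\section{Regret Bounds}\label{s:bounds}

Put $p_0=\norm{P_{K_0}}$, $\Psi=\max\{1,\norm{B^\star}\}$ and $\varepsilon=1/(2916\,p_\star^{10})$. The definitions give
\begin{equation}\label{eq:basic}
1\le p_\star\le p_0,\qquad\norm{K_0},\norm{K^\star}\le\sqrt{p_0},\qquad I\preceq H\preceq2p_0\Psi^2I .
\end{equation}
Below, $\Cb$ and $\Cwu$ are sufficiently large universal constants, and $\kappa=p_0^4\Psi^4K_b^4x_b^2$. We take $T\ge4$ throughout, as the warm-up conditions force. Both theorems use the same thresholds.

\begin{assumption}\label{as:thr}
$x_b\ge400\,p_0^2\Psi\sigma\sqrt d$ and $K_b\ge\sqrt{2p_0}$.
\end{assumption}

\subsection{Certainty equivalent control with continual exploration}

\begin{assumption}\label{as:exp}
$\delta\le\varepsilon^2/(4\beta_1^2)$, where $\beta_1=\Cb\,\sigma^4p_0^{12}\Psi^8\norm{\theta^\star}^2d\sqrt{\dth/\du}$.
\end{assumption}

\begin{theorem}\label{thm:exp}
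Let Assumptions~\ref{as:thr} and~\ref{as:exp} hold, and let $\gamma\ge1$ satisfy $\gamma\sqrt\delta\le1$. Run the algorithm with
\[
\sigma_k^2=\max\Big\{\sqrt{\frac{\dth}{\du\tau_k}},\ \gamma\sqrt\delta\Big\},\qquad
\tau_1=\twu\log^2T,\qquad
\twu\ge\Cwu\sigma^4p_0^3\max\Big\{x_b^2,\ \frac{\dth\du}{\varepsilon}\Big\}.
\]
Then
\[
\E[\mathbf R_T]\le c_0\log^2T+c_1\sqrt{\dth\du}\,\sqrt T\log T+c_2\sqrt\delta\,T,
\]
where $c_0\lesssim\kappa\twu$, $c_1\lesssim\sigma^2p_0^8\Psi^2$ and $c_2\lesssim p_0^{11}\Psi^4\norm{\theta^\star}^2+\gamma\du p_0\Psi^2$.
\end{theorem}

This is the theorem of \citet[Section 3.1]{lrm}, with explicit polynomials and with two entries dropped from the maximum in the warm-up condition. It also contains two repairs. The printed statement has the ratio $\du/\dth$ in the exploration sequence, and it omits $\gamma\sqrt\delta\le1$. The original proof uses $\dth/\du$ and $\sigma_k\le1$, as we do. Examples~\ref{ex:ratio} and~\ref{ex:gamma} show that the statement is false otherwise.

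\subsection{Certainty equivalent control without additional exploration}

The next assumption is the original condition $\lambda_{\min}(\hat\Phi^\top(G_KG_K^\top\otimes I)\hat\Phi)\ge\alpha^2$, written without vectorization.

\begin{assumption}\label{as:pe}
For some $\alpha\ge1/(3p_\star^{3/2})$, we have $\norm{UG_K}_F\ge\alpha\norm U_F$ for all $U\in\calV$ and $K\in\{K_0,K^\star\}$.
\end{assumption}

\begin{assumption}\label{as:noexp}
$\delta^2\norm{\theta^\star}^2\le\min\{\alpha^2,\alpha^4\}/(\Cb\,p_0^7\Psi^2)$.
\end{assumption}

\begin{theorem}\label{thm:noexp}
Let Assumptions~\ref{as:thr}, \ref{as:pe} and~\ref{as:noexp} hold. Run the algorithm with
\[
\sigma_k=0,\qquad\tau_1=\twu\log T,\qquad\twu\ge\Cwu\sigma^4\max\Big\{x_b^2,\ \frac{\dth}{2\varepsilon\alpha^2}\Big\}.
\]
Then
\[
\E[\mathbf R_T]\le c_1\log^2T+c_2\,\delta^2T,
\]
where $c_1\lesssim\kappa\twu+\sigma^2p_0^7\Psi^2\dth/\alpha^2$ and $c_2\lesssim p_0^{10}\Psi^4\norm{\theta^\star}^2/\alpha^2$.
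\end{theorem}

This is the theorem of \citet[Section 3.2]{lrm}, with a weaker warm-up condition and with the third repair. The printed condition on $\delta$ is Assumption~\ref{as:noexp} with its right side multiplied by $\dth/(2p_0^2\Psi^6d)$. If this factor is at most one, Theorem~\ref{thm:noexp} contains the printed statement. If it is larger, our hypothesis is more restrictive. Some restriction is unavoidable there, because Example~\ref{ex:dim} shows that the printed statement is false when $\dth/d$ is large.

\subsection{Proof sketch}

The two theorems differ only in where the excitation comes from.

\begin{definition}\label{def:exc}
A pair $(K,\sigma_u)$ is \emph{$\lambda$-exciting} if
\[
\norm{UF}_F^2\ge\lambda\norm U_F^2\quad\text{for all }U\in\calV,\qquad\text{where }F=\bmat{I&0\\K&\sigma_uI}.
\]
\end{definition}

\begin{proposition}\label{prop:main}
There is a universal constant $C_0$ with the following property. Let Assumption~\ref{as:thr} hold, and let $0<r\le1/2$. For each $k$, suppose that $\sigma_k\le1$, that $\lambda_k>0$, and that $(K,\sigma_k)$ is $\lambda_k$-exciting whenever $K=K_0$ or $\norm{K-K^\star}\le r$. Define
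\[
\eta_k=\frac1{\lambda_k}\Big(\frac{\sigma^2\dth\log T}{\tau_k}+p_0^3\Psi^2\norm{\theta^\star}^2\delta^2\Big).
\]
If
\begin{equation}\label{eq:cond}
\tau_1\ge C_0\sigma^4(x_b^2+\dth)\log T\qquad\text{and}\qquad C_0p_\star^4\eta_k\le r^2\quad\text{for all }k,
\end{equation}
then
\[
\E[\mathbf R_T]\lesssim\kappa\tau_1+\sum_{k=1}^{\kfin}\tau_k\big(p_0^7\Psi^2\eta_k+\du p_0\Psi^2\sigma_k^2\big).
\]
\end{proposition}

Here is the idea. Let $Z$ and $W$ have the regressors and the noise of one epoch as columns. The error $\Delta=\hat\Theta_k-\bar\Theta$ lies in $\calV$, and the normal equations read
\begin{equation}\label{eq:normal}
\ip{UZ}{\Delta Z}=\ip{UZ}{W}+\ip{UZ}{(\Theta^\star-\bar\Theta)Z}\qquad\text{for all }U\in\calV .
\end{equation}
Take $U$ to be the point of a $1/T$-net closest to $\Delta/\norm\Delta_F$. The left side is then at least $\frac12\norm\Delta_F\norm{UZ}_F^2$, and the right side involves only a one-dimensional regression in the direction $U$. The union bound over the net costs $\dth\log T$, which is what the theorems allow. The squared estimation error is thus of order $\eta_k$ (Appendix~\ref{a:est}). By Lemma~\ref{lem:ric} the next gain is close to $K^\star$, so the argument repeats (Appendix~\ref{a:succ}). Finally, \eqref{eq:bellman} turns gain errors into regret (Appendix~\ref{a:main}).

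\section{Examples}\label{s:examples}

These examples show that the three repairs are needed. The proofs do not depend on them. We take $Q=I$ and $w_t\sim\mathcal N(0,I)$, and ``with high probability'' means with probability tending to one as $T\to\infty$.

In each example the estimates are determined by empirical second moments of stable Gaussian autoregressions. Over an epoch of length $N$, these moments have mean squared deviation $O(1/N)$ from their stationary values. The reciprocals of the epoch lengths sum to at most $3/\tau_1\to0$. By Chebyshev's inequality, the moments of all epochs are therefore within any fixed tolerance with high probability. By Gaussian tails, a large enough $x_b$ also keeps the state below $\bar x$ with high probability.

\begin{example}[The ratio $\du/\dth$]\label{ex:ratio}
Let $\dx=\dth=1$, $A^\star=1/2$, $B^\star=0$, $K_0=0$ and $\calV=\operatorname{span}\Theta^\star$, so that $\delta=0$. The states and estimates do not depend on the inputs. With high probability all gains vanish and there is no abort. The printed sequence has $\sigma_k^2\ge\sqrt{\du/T}$, and the expected state cost is at least $T\tr P^\star-2$. Hence $\E[\mathbf R_T]\ge\frac12\du^{3/2}\sqrt T-2$. Take the smallest admissible thresholds, $\tau_1=\du^2$, and $T$ of order $\du^{\,j}$ for a large fixed $j$. The claimed bound is then $O(\sqrt{\du T}\log\du)$, which fails as $\du\to\infty$.
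\end{example}

In both printed theorems, $c_2$ is a polynomial in the dimensions and in some of $p_0,\Psi,\norm{\theta^\star},\sigma,\gamma,\alpha^{-1}$. With $\twu$ bounded as $T\to\infty$, both imply $\limsup_T\E[\mathbf R_T]/T\le c_2$. In the next two families the arguments of $c_2$ stay bounded while this limit does not.

\begin{example}[Large $\gamma$]\label{ex:gamma}
Let $\dx=2$, $\du=\dth=1$, $K_0=0$ and $\calV=\operatorname{span}U$, where
\[
\Theta^\star=\bmat{1/2&0&0\\0&0&4\phi},\qquad U=\bmat{1/2&0&b\\0&0&\phi},\qquad0<b\le\phi/10 .
\]
Then $\delta\le7\phi$, so Assumption~\ref{as:exp} holds for a small fixed $\phi$. Choose $\gamma$ so that $\sigma_k=10/\phi$. As $b\to0$, $\delta$ has a positive limit, so $\gamma$ stays bounded.

Let $s_t$ be the first state coordinate, which no input affects, and put $f_t=s_t/2+bu_t$. The estimate is $\vartheta U$, where
\[
\vartheta-4=\frac{\sum_t\big(f_t(s_t/2-4f_t)+\ip{Uz_t}{w_t}\big)}{\sum_t(f_t^2+\phi^2u_t^2)} .
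\]
Under a gain $[\nu\ \,0]$ with $b\nu\in[-1,0]$, the stationary variance of $f_t$ is at most $4/3$. The stationary mean of a summand is then at most $6$ in absolute value in the numerator, and at least $100$ in the denominator. Both sums are combinations of the empirical moments of $(s_t,g_t,w_t)$, so with high probability $\vartheta\ge3$ for all such $\nu$ and all epochs. The next gain again has the form $[\nu\ \,0]$ and stabilizes the estimate. Hence $\vartheta|1/2+b\nu|<1$, and $b\nu\in[-5/6,-1/6]$. With $K_b=2/b$ and $x_b$ large, we obtain $\liminf_T\E[\mathbf R_T]/T\ge1/(36b^2)-3$, which is unbounded as $b\to0$.
\end{example}

\begin{example}[Large $\dth/d$]\label{ex:dim}
Let $\dx=n$, $\du=1$, $A^\star=ae_1e_1^\top$ with $0<a<1$, $B^\star=e_1$ and $K_0=-ae_1^\top$. Let $\calV$ consist of all matrices $[A\ \,0]$, and let $\Phi^\star$ span any subspace of dimension $\dth=n^2$ that contains $\operatorname{vec}\Theta^\star$. Then $p_0\le2$, $\norm{\theta^\star}^2\le2$, $\Psi=\alpha=1$ and $\delta\le1$. The printed condition on $\delta$ thus holds for a large $n$ that does not depend on $a$.

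With high probability, the first estimate of $A$ is near $A_{K_0}=0$ and all later ones are near $A^\star$. Indeed, each of these estimates is stable and has $\hat B=0$, so the next gain is zero. For large $x_b$ we obtain $\liminf_T\E[\mathbf R_T]/T\ge(1-a^2)^{-1}-2$, which is unbounded as $a\to1$.
\end{example}

\section{Conclusion}

The regret bounds of \citet{lrm} follow from a one-step excitation bound, a one-step Lyapunov inequality and the normal equations. Proposition~\ref{prop:main} also covers other exploration sequences. For instance, the proof of Theorem~\ref{thm:exp} applies with the floor $\gamma\delta$ in place of $\gamma\sqrt\delta$, and the linear term then becomes $c_2\delta T$. A floor proportional to the basis error is also used by \citet{multi}. It would be interesting to know whether an equally short argument handles misspecification under the identifiability condition of \citet{liu}.

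\appendix

\section{Perturbation of the Optimal Gain}\label{a:ric}

\begin{proof}[Proof of Lemma~\ref{lem:ric}]
Write $\Theta,P,G$ for $\Theta^\star,P^\star,G_{K^\star}$. Put $E=\hat\Theta-\Theta$ and $e=\norm E_F$.

For $z=Gx$ we have $\norm{\Theta z}_P^2=\norm x_P^2-\norm z_S^2\le p_\star\norm z^2$ and $\norm{Ez}_P\le\sqrt{p_\star}\,e\norm z$. Hence
\[
\norm{\hat\Theta z}_P^2\le\norm{\Theta z}_P^2+p_\star(2e+e^2)\norm z^2\le\norm x_P^2-\tfrac12\norm z_S^2 .
\]
Summing along a noiseless trajectory shows that $K^\star$ stabilizes $\hat\Theta$ with cost matrix at most $2P$. So $\hat\Theta$ has an optimal gain $\hat K$, with cost matrix $\hat P\preceq2P$.

Let $\hat G=G_{\hat K}$, $\hat L=\hat\Theta\hat G$, $\hat M=S+\hat\Theta^\top\hat P\hat\Theta$ and $Y=(\hat M-M)\hat G$. Equation \eqref{eq:dare} for the two systems gives
\[
G^\top Y=\hat P-P,\qquad\bmat{0&I}Y=-H(\hat K-K^\star).
\]
Since $\hat M-M=\Theta^\top(\hat P-P)\hat\Theta+E^\top\hat P\hat\Theta+\Theta^\top PE$, it follows that
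\begin{equation}\label{eq:stein}
Y=\Theta^\top G^\top Y\hat L+E^\top\hat P\hat L+\Theta^\top PE\hat G .
\end{equation}
We have $M\succeq I+\Theta^\top P\Theta$, $G^\top MG=P$ and $\hat P\succeq\hat G^\top\hat G+\hat L^\top\hat P\hat L$. Therefore the matrices
\[
M^{-1/2},\qquad M^{-1/2}\Theta^\top P^{1/2},\qquad P^{-1/2}G^\top M^{1/2},\qquad\hat G\hat P^{-1/2}
\]
have norm at most one, and $\norm{\hat P^{1/2}\hat L\hat P^{-1/2}}\le(1-\frac1{2p_\star})^{1/2}\le1-\frac1{4p_\star}$. Multiply \eqref{eq:stein} by $M^{-1/2}$ on the left and $\hat P^{-1/2}$ on the right. The number $y=\norm{M^{-1/2}Y\hat P^{-1/2}}_F$ then satisfies
\[
y\le\Big(1-\frac1{4p_\star}\Big)y+\sqrt{2p_\star}\,e+\sqrt{p_\star}\,e,\qquad\text{so}\qquad y\le4(1+\sqrt2)\,p_\star^{3/2}e .
\]
Finally, $H^{-1/2}\bmat{0&I}M^{1/2}$ has norm one, so $\norm{H^{1/2}(\hat K-K^\star)}_F\le y\norm{\hat P}^{1/2}\le14p_\star^2e$.
\end{proof}

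\section{Estimation Error Bounds}\label{a:est}

We use two textbook facts \citep[Corollary 4.2.13 and Theorem 4.6.1]{hdp}.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item The unit sphere of an $n$-dimensional Euclidean space has an $\epsilon$-net of size at most $(1+2/\epsilon)^n$.
\item If $\Xi\in\R^{d\times N}$ has independent $\sigma^2$-sub-Gaussian entries of mean zero and variance one, then $\norm\Xi\le\sqrt N+C\sigma^2(\sqrt d+s)$ with probability at least $1-2e^{-s^2}$, where $C$ is universal.
\end{enumerate}
In this appendix we fix a gain $K$, a level $\sigma_u\in[0,1]$ and a deterministic state $x_1$. We run the system with $u_t=Kx_t+\sigma_ug_t$, and with no abort rule, for $N$ steps, where
\begin{equation}\label{eq:N}
C_0\sigma^4(x_b^2+\dth)\log T\le N\le T .
\end{equation}
Assumption~\ref{as:thr} is in force, so $d\le x_b^2\le\bar x^2\le N$. Let $Z$, $W$ and $\Xi$ have the columns $z_t$, $w_t$ and $\xi_t=(w_t,g_t)$ for $t\le N$.

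We say that $V$ \emph{certifies} $K$ if $I\preceq V\preceq p_0I$ and $A_K^\top VA_K+\frac12G_K^\top G_K\preceq V$. In that case
\begin{equation}\label{eq:cert}
\norm{A_Kx}_V\le\Big(1-\frac1{4p_0}\Big)\norm x_V,\qquad\norm{G_Kx}\le\sqrt2\norm x_V,\qquad\norm K^2\le2p_0-1<K_b^2 .
\end{equation}

\begin{theorem}[Least squares error]\label{thm:ls}
Suppose that $V$ certifies $K$, that $\norm{x_1}_V<\bar x$, and that $(K,\sigma_u)$ is $\lambda$-exciting with $\lambda\ge1/T$. Put $\Gamma=625p_0^3\Psi^2$. With probability at least $1-T^{-4}$,
\begin{equation}\label{eq:size}
\max_{t\le N+1}\norm{x_t}_V<\bar x,\qquad\norm\Xi^2\le4N,\qquad\norm Z^2\le\Gamma N,
\end{equation}
and the least squares estimate $\hat\Theta$ over $\calV$ satisfies
\[
\norm{\hat\Theta-\Theta^\star}_F^2\le\frac{512\,\sigma^2\dth\log T}{\lambda N}+\frac{36\,\Gamma\norm{\theta^\star}^2\delta^2}{\lambda}.
\]
\end{theorem}

\subsection{Size of the Data}

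\begin{lemma}\label{lem:size}
In the setting of Theorem~\ref{thm:ls}, \eqref{eq:size} holds with probability at least $1-4T^{-6}$.
\end{lemma}

\begin{proof}
By (F2) and \eqref{eq:N}, $\norm\Xi\le2\sqrt N$ except with probability $2T^{-6}$. Each of the at most $T^2$ entries of $\Xi$ exceeds $4\sigma\sqrt{\log T}$ in absolute value with probability at most $2T^{-8}$. Suppose that none of these failures occurs.

The vectors $y_t=V^{1/2}x_t$ satisfy $y_{t+1}=\tilde Ay_t+\tilde B\xi_t$, where $\tilde A=V^{1/2}A_KV^{-1/2}$ and $\tilde B=V^{1/2}[I\ \ \sigma_uB^\star]$. Here $\norm{\tilde A}\le1-\frac1{4p_0}$ and $\norm{\tilde B}\le\sqrt{2p_0}\,\Psi$. By Assumption~\ref{as:thr},
\[
\norm{\tilde B\xi_t}\le4\sqrt{2p_0}\,\Psi\sigma\sqrt{d\log T}\le\frac{\bar x}{4p_0},
\]
so $\norm{y_t}<\bar x$ implies $\norm{y_{t+1}}<\bar x$. The same recursion, written for $Y=[y_1\cdots y_N]$, reads
\[
Y=[y_1\ 0\cdots0]+\tilde A\,[0\ y_1\cdots y_{N-1}]+\tilde B\,[0\ \xi_1\cdots\xi_{N-1}] .
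\]
Thus $\norm Y\le\sqrt N+(1-\frac1{4p_0})\norm Y+2\sqrt{2p_0}\,\Psi\sqrt N$, which gives $\norm Y\le16p_0^{3/2}\Psi\sqrt N$. By \eqref{eq:cert}, $\norm Z\le\sqrt2\norm Y+\norm\Xi\le\sqrt{\Gamma N}$.
\end{proof}

\subsection{Regression in One Direction}

\begin{lemma}\label{lem:one}
Fix a matrix $U$ with $\norm{UF}_F^2\ge\lambda>0$, and let $1\le\ell\le N/(400\sigma^4)$. With probability at least $1-2e^{-\ell}$,
\begin{equation}\label{eq:one}
\norm{UZ}_F^2\ge\frac{\lambda N}4\qquad\text{and}\qquad\ip{UZ}{W}\le\sigma\sqrt{\frac{8\ell}{\lambda N}}\;\norm{UZ}_F^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\calF_t$ be generated by $g_1,\dots,g_t$ and $w_1,\dots,w_{t-1}$. For $t\ge2$ we have $Uz_t=a+UF\zeta$, where $a=UG_K\Theta^\star z_{t-1}$ is $\calF_{t-1}$-measurable and $\zeta=(w_{t-1},g_t)$ is independent of $\calF_{t-1}$. Condition on $\calF_{t-1}$. Then $\norm{Uz_t}^2$ has mean $m_t=\norm a^2+\norm{UF}_F^2\ge\lambda$. If $f_i^\top$ is a row of $UF$, integrating the sub-Gaussian tail gives $\norm{f_i^\top\zeta}_{L^4}\le2\sigma\norm{f_i}$. By Minkowski's inequality,
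\[
\big\lVert\,\norm{Uz_t}^2\big\rVert_{L^2}\le\sum_i\norm{a_i+f_i^\top\zeta}_{L^4}^2\le\sum_i\big(|a_i|+2\sigma\norm{f_i}\big)^2\le5\sigma^2m_t .
\]
So $q_t=\norm{Uz_t}^2/m_t$ has conditional mean one and conditional second moment at most $25\sigma^4$. Since $e^{-s}\le1-s+s^2/2$ for $s\ge0$, we get $\E[e^{-hq_t}\mid\calF_{t-1}]\le\exp(-h+25\sigma^4h^2/2)$ for $h\ge0$. Markov's inequality with $h=1/(50\sigma^4)$ gives
\[
\Prob\Big[\sum_{t=2}^Nq_t<\frac{N-1}2\Big]\le\exp\Big(-\frac{N-1}{200\sigma^4}\Big)\le e^{-\ell}.
\]
Off this event, $\norm{UZ}_F^2\ge\lambda(N-1)/2\ge\lambda N/4$.

Next, $z_t$ is $\calF_t$-measurable and $w_t$ is independent of $\calF_t$. By successive conditioning, the variable $\exp(h\ip{UZ}W-h^2\sigma^2\norm{UZ}_F^2/2)$ has mean at most one for every $h>0$. With probability at least $1-e^{-\ell}$, therefore,
\[
\ip{UZ}W\le\frac{h\sigma^2}2\norm{UZ}_F^2+\frac\ell h .
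\]
Take $h^2=8\ell/(\sigma^2\lambda N)$. Then $\ell/h=h\sigma^2\lambda N/8$, which is at most $h\sigma^2\norm{UZ}_F^2/2$ by the first part.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ls}}

By (F1), the unit sphere of $(\calV,\norm\cdot_F)$ has a $1/T$-net of size at most $T^{2\dth}$. Apply Lemma~\ref{lem:one} to each of its points with $\ell=8\dth\log T$, as \eqref{eq:N} permits. Together with Lemma~\ref{lem:size}, this shows that \eqref{eq:size} holds, and \eqref{eq:one} holds on the whole net, except with probability $6T^{-6}\le T^{-4}$. The rest of the proof is deterministic.

Put $\Delta=\hat\Theta-\bar\Theta\in\calV$ and $E=\Theta^\star-\bar\Theta$. Choose a net point $U$ with $\Delta=\norm\Delta_F(U+U')$ and $\norm{U'}_F\le1/T$. Since $16\Gamma\le x_b^2\le T\le\lambda T^2$,
\[
\norm{U'Z}_F\le\frac{\sqrt{\Gamma N}}T\le\frac{\sqrt{\lambda N}}4\le\frac12\norm{UZ}_F .
\]
The normal equation \eqref{eq:normal} for this $U$, with the Cauchy--Schwarz inequality on each side, gives
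\[
\tfrac12\norm\Delta_F\norm{UZ}_F^2\le\ip{UZ}{\Delta Z}\le\ip{UZ}W+\norm{UZ}_F\norm E_F\norm Z .
\]
Dividing by $\frac12\norm{UZ}_F^2$ and using \eqref{eq:size} and \eqref{eq:one}, we obtain
\[
\norm\Delta_F\le2\sigma\sqrt{\frac{8\ell}{\lambda N}}+4\sqrt{\frac\Gamma\lambda}\,\norm E_F .
\]
Now $\norm{\hat\Theta-\Theta^\star}_F^2=\norm\Delta_F^2+\norm E_F^2$. Also $1\le4\Gamma/\lambda$, because $\lambda N/4\le\norm{UZ}_F^2\le\Gamma N$. The theorem follows from \eqref{eq:resid}. \qed

\section{High Probability Bound on the Success Event}\label{a:succ}

We work in the setting of Proposition~\ref{prop:main}. Put $V_1=P_{K_0}$ and $V_k=P^\star$ for $k\ge2$. Let $Z_k$ and $\Xi_k$ be the matrices $Z$ and $\Xi$ of epoch $k$. Call epoch $k$ \emph{successful} if no abort has occurred by time $\tau_k$ and
\begin{equation}\label{eq:succ}
\norm{x_{\tau_k+1}}_{V_k}<\bar x,\quad\norm{\Xi_k}^2\le4\tau_k,\quad\norm{Z_k}^2\le\Gamma\tau_k,\quad\norm{H^{1/2}(\hat K_{k+1}-K^\star)}_F^2\le C_0p_\star^4\eta_k .
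\end{equation}

\begin{lemma}\label{lem:succ}
The event $\calE$ that all epochs are successful has probability at least $1-T^{-3}$.
\end{lemma}

\begin{proof}
Condition on a history up to the start of epoch $k$ in which all earlier epochs were successful. We check the hypotheses of Theorem~\ref{thm:ls} for $K=\hat K_k$, $V=V_k$, $\sigma_u=\sigma_k$ and $N=\tau_k-\tau_{k-1}$.

If $k=1$, then $P_{K_0}$ certifies $K_0$ and the initial state is zero. If $k\ge2$, then $\norm{H^{1/2}(K-K^\star)}_F\le r\le1/2$ by \eqref{eq:succ} and \eqref{eq:cond}. Identity \eqref{eq:bellman} gives
\[
\norm{G_Kx}^2+\norm{A_Kx}_{P^\star}^2\le\norm x_{P^\star}^2+\tfrac14\norm x^2\le\norm x_{P^\star}^2+\tfrac12\norm{G_Kx}^2,
\]
so $P^\star$ certifies $K$. The initial state has $V_k$-norm less than $\bar x$, because $V_k\preceq V_{k-1}$. In both cases $(K,\sigma_k)$ is $\lambda_k$-exciting, since $H\succeq I$. Finally, \eqref{eq:N} holds because $N\ge\tau_1$, and $\lambda_k\ge1/T$ because $\eta_k\le1$.

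Run the epoch without the abort rule, using the same noise. With conditional probability at least $1-T^{-4}$, the conclusions of Theorem~\ref{thm:ls} hold for this run. By \eqref{eq:cert} and \eqref{eq:size}, neither threshold is then reached, so this run is the actual one. Since $N\ge\tau_k/2$, we have $\norm{\hat\Theta_k-\Theta^\star}_F\le150\sqrt{\eta_k}$. For $C_0\ge(14\cdot150)^2$, this is at most $1/(28p_\star^2)$ by \eqref{eq:cond}, and Lemma~\ref{lem:ric} gives the last inequality of \eqref{eq:succ}.

Thus epoch $k$ is the first unsuccessful one with probability at most $T^{-4}$. There are at most $T$ epochs.
\end{proof}

\section{Proof of the Main Results}\label{a:main}

\subsection{Proof of Proposition~\ref{prop:main}}

Let $\mathbf D_T=\sum_{t\le T}\norm{u_t-K^\star x_t}_H^2$.

\paragraph{A moment bound.}
Write $u_t=K_0x_t+v_t$. Before an abort, $\norm{v_t}\le2K_b\bar x+\norm{g_t}$, and from the abort on, $v_t=0$. Since $\norm{\xi_t}_{L^4}\le2\sigma\sqrt d\le\bar x$, we have $\norm{v_t}_{L^4}\le3K_b\bar x$. Apply \eqref{eq:cert} and Minkowski's inequality to $x_{t+1}=A_{K_0}x_t+B^\star v_t+w_t$:
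\[
\norm{P_{K_0}^{1/2}x_{t+1}}_{L^4}\le\Big(1-\frac1{4p_0}\Big)\norm{P_{K_0}^{1/2}x_t}_{L^4}+4\sqrt{p_0}\,\Psi K_b\bar x .
\]
Hence $\norm{x_t}_{L^4}\le16p_0^{3/2}\Psi K_b\bar x$ for all $t$. Now $\norm{u_t-K^\star x_t}\le\norm{v_t}+2K_b\norm{x_t}$, so \eqref{eq:basic} yields $\norm{\mathbf D_T}_{L^2}\lesssim\kappa T\log T$.

\paragraph{Reduction to $\mathbf D_T$.}
We have $\E\norm{x_{t+1}}_{P^\star}^2=\E\norm{\Theta^\star z_t}_{P^\star}^2+\tr P^\star$, and these expectations are finite by the moment bound. Summing \eqref{eq:bellman} over $t$ gives
\[
\E[\mathbf R_T]=\E[\mathbf D_T]-\E\norm{x_{T+1}}_{P^\star}^2\le\E[\mathbf D_T].
\]

\paragraph{The failure event.}
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:succ},
\[
\E[\mathbf D_T\mathbf 1(\calE^c)]\lesssim\kappa T\log T\cdot T^{-3/2}\le\kappa .
\]

\paragraph{The success event.}
On $\calE$, we have $u_t-K^\star x_t=(\hat K_k-K^\star)x_t+\sigma_kg_t$ throughout epoch $k$. The states form a submatrix of $Z_k$, and the $g_t$ form a submatrix of $\Xi_k$. Epoch $k$ therefore contributes to $\mathbf D_T$ at most
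\[
2\Gamma\tau_k\norm{H^{1/2}(\hat K_k-K^\star)}_F^2+8\tau_k\sigma_k^2\tr H .
\]
By \eqref{eq:basic}, $\tr H\le2\du p_0\Psi^2$. For $k=1$, the first term is at most $8\Gamma\tau_1p_0\tr H\lesssim\kappa\tau_1$. For $k\ge2$, it is $\lesssim\tau_{k-1}p_0^7\Psi^2\eta_{k-1}$ by \eqref{eq:succ}. Summing over $k$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:exp}}

Take $r=1/2$. The warm-up condition implies the first part of \eqref{eq:cond}. It also gives $\tau_1\ge\dth$, so $\sigma_k\le1$. If $K=K_0$ or $\norm{K-K^\star}\le1/2$, the matrix $F$ of Definition~\ref{def:exc} satisfies
\[
F^{-1}=\bmat{I&0\\-K/\sigma_k&I/\sigma_k},\qquad\norm{F^{-1}}\le\frac{1+\norm K}{\sigma_k}\le\frac{3\sqrt{p_0}}{\sigma_k}.
\]
We may thus take $\lambda_k=\sigma_k^2/(9p_0)$. Since $\sigma_k^2\ge\sqrt{\dth/(\du\tau_k)}$ and $\sigma_k^2\ge\delta$,
\[
\eta_k\le9\sigma^2p_0\sqrt{\frac{\dth\du}{\tau_k}}\log T+9p_0^4\Psi^2\norm{\theta^\star}^2\delta .
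\]
The first term is at most $9\sqrt{\varepsilon/\Cwu}$. Because $d\sqrt{\dth/\du}\ge1$, the second is at most $9\beta_1\sqrt\delta/\Cb\le9\varepsilon/\Cb$. As $p_\star^4\sqrt\varepsilon\le1$, the second part of \eqref{eq:cond} holds for large $\Cwu$ and $\Cb$. Using $\sum_k\sqrt{\tau_k}\lesssim\sqrt T$ and $\sum_k\tau_k\le2T$, we find
\begin{align*}
\sum_k\tau_k\eta_k&\lesssim\sigma^2p_0\sqrt{\dth\du T}\log T+p_0^4\Psi^2\norm{\theta^\star}^2\delta T,\\
\sum_k\du\tau_k\sigma_k^2&\lesssim\sqrt{\dth\du T}+\gamma\du\sqrt\delta\,T .
\end{align*}
Proposition~\ref{prop:main} and $\delta\le\sqrt\delta$ give the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:noexp}}

Take $r=\min\{1,\alpha\}/2$. If $\norm{K-K^\star}\le r$ and $U\in\calV$, then
\[
\norm{UG_K}_F\ge\norm{UG_{K^\star}}_F-r\norm U_F\ge\tfrac\alpha2\norm U_F .
\]
Together with Assumption~\ref{as:pe} for $K_0$, this allows $\lambda_k=\alpha^2/4$. Since $\alpha^2\le\norm{G_{K^\star}}^2\le p_\star$, we have $2\varepsilon\alpha^2\le1$, and the warm-up condition implies the first part of \eqref{eq:cond}. For the second part, note that $r^2\ge1/(36p_\star^3)\ge\varepsilon p_\star^4$. The warm-up condition and Assumption~\ref{as:noexp} then give
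\[
p_\star^4\eta_k\le\frac{8\varepsilon p_\star^4}{\Cwu}+\frac{4\min\{1,\alpha^2\}}{\Cb}\le\Big(\frac8{\Cwu}+\frac{16}{\Cb}\Big)r^2\le\frac{r^2}{C_0}.
\]
Finally, $\kfin\lesssim\log T$, so
\[
\sum_k\tau_k\eta_k\lesssim\frac{\sigma^2\dth\log^2T+p_0^3\Psi^2\norm{\theta^\star}^2\delta^2T}{\alpha^2}.
\]
Proposition~\ref{prop:main} gives the theorem. \qed

\end{document}
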